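# Surveillance of a Faster Turn-Limited Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agile observer with a fixed sensing range seeks to keep a faster target in range for as long as possible. The target has constant speed and a minimum turn radius, and it maneuvers to shorten that time. The resulting differential game has an approach phase and an observation phase. It is solved under full state information, for every initial state and in every dimension $d\ge2$. The Value is explicit up to at most two monotone scalar equations, and it is the same whether the first contact or all contacts are counted. Each agent secures it to within any $\varepsilon>0$ by sampled state feedback. The decision line of the fixed-course problem becomes an involute of a circle, and the known fixed-course observation time is recovered as the turn radius tends to infinity. Three scenarios illustrate the effect of the maneuver.

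## I. Introduction

In a surveillance-evasion problem, one agent tries to hold another within sensor range while the other tries to get away. Dobbie [1] studied such problems with the differential game theory of Isaacs [2], and Lewin and Breakwell solved the associated game of degree [3]. Their observer is turn-limited and faster than the target.

Weintraub and coauthors considered an observer which is agile but slower. They maximized the observation time of a fixed-course target which is already in contact, in the plane [4] and in 3-D [5]. Surve et al. used the same target model for a sensor-attacker team [6]. The closest work to this paper is that of Weintraub, Von Moll, Garcia, Casbeer, and Pachter [7], who added the approach phase. Their main theorem uses a decision line to divide the plane into regions of no, limited, and maximum observation, and gives the optimal heading and observation time. They list a maneuvering target and the 3-D problem as future extensions.

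For a turn-limited target, two related single-phase games have been solved in the plane. Braun, Molloy, and Shames solved the *prying pedestrian* game, which starts in contact and ends at the first escape [8]. They found that the target turns away from the observer, and that the solution changes form at speed ratio $1/2$. Braun, Coutinho, Molloy, and Shames later gave semi-explicit solutions [9]. Related escape games involve a differential drive robot [10] or two sensing disks [11]. Exarchos, Tsiotras, and Pachter solved the *suicidal pedestrian* game, which ends at the first contact [12]. That game decides whether contact can be forced, but not how long it lasts.

This paper solves the two-phase problem of [7] against an adversarial, constant-speed, turn-limited target in any dimension $d\ge 2$. The three regions persist, with involutes as boundaries. For speed ratio $\alpha$, range $R$, and turn radius $\rho$, the region of maximum observation is nonempty exactly when $R<\alpha\rho$. The observation time of [7] is the limit $\rho\to\infty$. Its error is of exact order $1/\rho$ in its region of limited observation, and $1/\rho^2$ in the interior of its region of maximum observation.

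The division into phases and regions is taken from [7]. The planar observation phase is the game of [8], [9], and no novelty is claimed for it. It is derived here in a form which supplies the properties that the approach phase needs. Involute barriers go back to [2], the boundary of the no-observation region is the barrier of the capture problem in [12], and sampled strategies are used in the manner of Krasovskii and Subbotin [13].

Section II defines the game. Sections III and IV treat the observation and approach phases, and Section V combines them. Section VI presents scenarios and Section VII concludes.

## II. Problem Formulation

The observer $O$ and the target $T$ move in $\mathbb R^d$, $d\ge2$. The target has unit speed and the speed ratio is $\alpha\in(0,1)$. The dynamics are
$$\dot O=u,\quad \dot T=v,\quad \dot v=a,\qquad |u|\le\alpha,\quad |v|=1,\quad a\cdot v=0,\quad |a|\le1/\rho,\tag{1}$$
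with measurable controls $u$ and $a$. The observer's strategy below uses $|u|=\alpha$, so the results also cover a constant-speed observer. Unless $\rho$ is displayed, lengths and times are measured in units of $\rho$, so that $\rho=1$.

Write $O-T=xe+yv$, where $x\ge0$ and $e$ is a unit vector normal to $v$, arbitrary if $x=0$. The state is
$$z=(x,y)=r(\sin\lambda,\cos\lambda)\in\Pi\triangleq\{x\ge0\},$$
where $r$ is the separation and $\lambda\in[0,\pi]$ is the bearing of the observer. A pair $(p_x,p_y)$ is identified with $p_xe+p_yv$. For $x>0$,
$$\dot z=f(z,u,\omega)\triangleq(u_x+\omega y,\;u_y-1-\omega x),\tag{2}$$
where $u_x=u\cdot e$, $u_y=u\cdot v$, and $\omega=-a\cdot e\in[-1,1]$. The hardest turn away from the observer is $\omega=1$. The Hamiltonian is
$$\mathscr H(z,p)=\max_u\min_\omega p\cdot f=\alpha|p|-p_y-|p_xy-p_yx|.\tag{3}$$
Neighborhoods and differentiability are understood relative to $\Pi$.

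The agents are *in contact* when $r\le R$, where $R>0$. Let $t_2$ be the first instant of contact. Let $t_{\rm obs}$ be the length of the unbroken contact which begins at $t_2$, and let $t_{\rm span}$ be the time from $t_2$ to the last contact. Both are zero if contact never occurs. The total time in contact lies between them.

A *sampled strategy* has a period $h>0$. At each multiple of $h$, the agent reads $(O,T,v)$ and, using its readings so far, fixes its motion for the next period.

**Definition 1.** The game has Value $V(z)$ if, for every $\varepsilon>0$, the observer has a sampled strategy ensuring $t_{\rm obs}\ge V(z)-\varepsilon$, and the target has one ensuring $t_{\rm span}\le V(z)+\varepsilon$. Each guarantee must hold against every admissible motion of the opponent.

Such a $V$ is the Value for $t_{\rm obs}$, for $t_{\rm span}$, and for the total time in contact. Throughout,
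$$\gamma_0\triangleq\cos^{-1}\alpha,\qquad\lambda_0\triangleq\pi-\gamma_0.$$

## III. Phase-II: Observation Phase

### A. Tangent Construction

When $\omega=1$, the target turns about $C=(-1,0)$. Write $z-C=D(\cos\beta,\sin\beta)$ with $|\beta|<\pi/2$, and note that $D\cos\beta\ge1$. For $0<m\le D$, define
$$N=\sqrt{D^2-m^2},\qquad\psi=\beta+\cos^{-1}(m/D),\qquad F(z,m)=m\psi-N.\tag{4}$$
Always $\psi<\pi$, and $\psi\ge0$ if $m\le1$.

Let $n(\psi)=(-\sin\psi,\cos\psi)$ and $\tau(\psi)=(\cos\psi,\sin\psi)$. Then $z-C=m\tau-Nn$. Thus $n$ points from the observer along a tangent to the circle of radius $m$ about $C$, and
$$X\triangleq-z\cdot n=N-\sin\psi,\qquad Y\triangleq z\cdot\tau=m-\cos\psi.\tag{5}$$
Differentiation of (4), for $N>0$, gives
$$\nabla F=n,\qquad F_m=\psi,\qquad\nabla\psi=\tau/N,\qquad\psi_m=-1/N.\tag{6}$$
Since $n\cdot f=n\cdot u-\cos\psi-\omega Y$,
$$n\cdot f(z,u,1)\le\alpha-m,\qquad\text{and}\qquad\mathscr H(z,n)=\alpha-m\ \text{ if }Y\ge0.\tag{7}$$
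If $u=\alpha n$, then regardless of the target's control,
$$r\dot r=X(\cos\psi-\alpha)-Y\sin\psi=N(\cos\psi-\alpha)-(m-\alpha)\sin\psi.\tag{8}$$

For $m\le1$, put $\gamma=\cos^{-1}m$ and define
$$E(z,m)=F(z,m)-F(0,m)=z\cdot n(\psi)+\int_\gamma^\psi(m-\cos s)\,ds,\qquad G(z)=\min_{\alpha\le m\le1}E(z,m).\tag{9}$$

**Lemma 1.** *Let $z\ne0$. If $\lambda<\lambda_0$, the minimizer in (9) is $m=\alpha$, where $\psi>\gamma$ and $Y>0$, and $\partial G/\partial\lambda<0$. If $\lambda\ge\lambda_0$, the minimizer is $m=-\cos\lambda$, where $\psi=\gamma$, and $G=-r$. Consequently $G\ge-r$, and $G$ is $C^1$ on $\Pi\setminus\{0\}$ with $\nabla G=n(\psi)$.*

*Proof.* By (6), $E_m=\psi-\gamma$. For $m<1$,
$$D\cos(\gamma-\beta)-m=r\sin(\lambda+\gamma).$$
If $\lambda+\gamma<\pi$, this is positive, so $\psi>\gamma$. If $\lambda+\gamma\ge\pi$, it is nonpositive and $\beta<0$, so $\psi\le\gamma$, with equality exactly when $\lambda+\gamma=\pi$. Hence $E_m$ has the sign of $\pi-\lambda-\gamma$, which locates the minimizer. For $\lambda=\pi$ and $m=1$, (4) gives $\psi=\gamma=0$ directly.

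In the first case, $\partial G/\partial\lambda=n\cdot(y,-x)=-Y=\cos\psi-\cos\gamma<0$. In the second, $G=z\cdot n(\gamma)=r\cos(\lambda+\gamma)=-r$, whose gradient is $n(\pi-\lambda)$. The two gradients agree at $\lambda_0$. ∎

### B. Observation Time

Let $P(s)=\cos s+\alpha\sin^2s$ and $\bar m=\max P$. If $\alpha\le1/2$, then $\bar m=1$. Otherwise $P$ increases from $1$ to $\bar m$ on $[0,\cos^{-1}\frac1{2\alpha}]$. For $1<m\le\bar m$, let $\gamma$ be the solution of $P(\gamma)=m$ in this interval, and let $\eta=\alpha\sin\gamma$. For $m\le1$, keep $\gamma=\cos^{-1}m$ and let $\eta=0$.

Set $z_m=(0,\eta)$. By (5), in both cases $\psi(z_m,m)=\gamma$ and
$$N_0\triangleq N(z_m,m)=\sin\gamma-\eta\cos\gamma.$$
Let $M(z)\ge1$ be the largest $m\le\bar m$ with $1+\eta^2\le D^2$. The function $M$ is continuous, and $N\ge N_0$ for $m\le M$. Define
$$A(\eta)=\frac R{1-\alpha}+\int_0^\eta\frac{ds}{1-\sqrt{\alpha^2-s^2}},$$
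$$\Theta(z,m)=F(z,m)-F(z_m,m)+\begin{cases}R,&m\le1,\\(m-\alpha)A(\eta),&m>1.\end{cases}$$
The candidate Value of Phase-II is
$$U(z)=\inf_{\alpha<m\le M(z)}\frac{\Theta(z,m)}{m-\alpha}.\tag{10}$$
Its minimizer is located by the continuous function
$$S(m)=N-N_0-\alpha(\psi-\gamma).$$

For fixed $m$, let $\Phi(s)=(1-m\cos s)/\sin s-\alpha s$, with $\Phi(0)=0$ when $m=1$. The identity $x+1=m\cos\psi+N\sin\psi$, applied to $z$ and to $z_m$, gives for $0<\psi<\pi$
$$S=\Phi(\psi)-\Phi(\gamma)+\frac x{\sin\psi},\qquad\text{where}\qquad\Phi'(s)=\frac{m-P(s)}{\sin^2s}.\tag{11}$$

**Lemma 2.** *For $\alpha<m\le M(z)$ the following hold.*

*(a) $\Theta\ge R+G(z)$.*

*(b) The derivative of the quotient in (10) has the sign of $S-R$ for $m<1$, and of $S$ for $m>1$. Moreover, $S$ is strictly increasing unless $z=0$, in which case $M=1$ and $S\equiv0$.*

*(c) $S(M)\ge0$, strictly if $x>0$.*

*Proof.* For $m>1$,
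$$m-\alpha=\cos\gamma\,(1-\alpha\cos\gamma),\qquad A'(\eta)=\frac1{1-\alpha\cos\gamma},\qquad\frac{dm}{d\gamma}=\sin\gamma\,(2\alpha\cos\gamma-1).$$
Together with (6), these yield
$$\Theta_m=\begin{cases}\psi-\gamma,&m<1,\\\psi-\gamma+A(\eta),&m>1,\end{cases}\qquad\Theta_{mm}=\frac1{N_0}-\frac1N\ge0.\tag{12}$$

(a) For $m\le1$ this is the definition of $G$. Beyond $m=1$, $\Theta$ increases, because $\Theta_m(1^+)>0$ and $\Theta_{mm}\ge0$.

(b) By (12), $(m-\alpha)\Theta_m-\Theta$ equals $S-R$ for $m<1$ and $S$ for $m>1$. Hence $S'=(m-\alpha)\Theta_{mm}$ for $m\ne1$. This is positive when $z\ne0$ and $m<M$.

(c) Let $m=M$. If $\psi\le\gamma$, then $S\ge0$. Equality requires $N=N_0$ and $\psi=\gamma$, that is, $z=z_m$.

Suppose instead that $\psi>\gamma$. If $M<\bar m$, then $z$ and $z_m$ would have the same $D$. The inequality $x\ge0$ would give $\beta(z)\le\beta(z_m)$, and so $\psi\le\gamma$. Therefore $M=\bar m$, $\Phi$ is increasing, and (11) gives $S\ge x/\sin\psi$. ∎

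For $0<\delta<1-\alpha$, let $U_\delta$ be defined as in (10) with the added restriction $m\ge\alpha+\delta$.

**Lemma 3.**

*(a) $U_\delta$ is $C^1$ on $\Pi$. Its minimizer is unique, and at that minimizer $\nabla U_\delta=n(\psi)/(m-\alpha)$ with $0\le\psi<\pi$.*

*(b) Near any point where $G>-R$, $U=U_\delta>0$ for small $\delta$. The minimizer $m^*$ in (10) is the unique $m\in(\alpha,M]$ satisfying*
$$S=R\ \text{ if }m<1,\qquad0\le S\le R\ \text{ if }m=1,\qquad S=0\ \text{ if }m>1.\tag{13}$$

*(c) On $\{r\le R\}$, $U$ is continuous and nonnegative, and it vanishes exactly on the arc $r=R$, $\lambda\ge\lambda_0$. Moreover, $U_\delta\to U$ uniformly on $\{r\le R\}$.*

*Proof.* (a) The minimizer is unique by Lemma 2(b). Since $\Theta$ and $M$ are continuous, it depends continuously on $z$.

Let $x>0$. Either $M\equiv1$, or the minimizer is less than $M$ by Lemma 2(c). Locally, therefore, the minimum is taken over a fixed compact interval, on which the quotient and its $z$-gradient are jointly continuous. Danskin's theorem [14] states that such a minimum, when uniquely attained, is differentiable, with gradient equal to the $z$-gradient at the minimizer. By (6), this is the stated gradient. It extends continuously to $x=0$, so $U_\delta$ is $C^1$ on $\Pi$.

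If the minimizer exceeds $1$, then $S=0$ by Lemma 2(b),(c). Thus $\alpha(\psi-\gamma)=N-N_0\ge0$, and so $\psi\ge0$ in this case too.

(b) By Lemma 2(a), the quotient is positive and tends to infinity as $m\to\alpha$, locally uniformly in $z$. Condition (13) follows from Lemma 2(b),(c).

(c) By Lemma 1, $G\ge-R$ on $\{r\le R\}$, with equality exactly on the stated arc. Thus $U\ge0$, and (b) applies off the arc.

On the arc, the infimum over $m\le1$ is already zero. Indeed, $\Theta=0$ at $m=-\cos\lambda$, and if $\lambda=\lambda_0$ then also $\Theta_m=0$ at $m=\alpha$. That infimum is upper semicontinuous and bounds $U$ from above, so $U$ is continuous at the arc. Finally, $U_\delta$ decreases to $U$, and Dini's theorem gives uniform convergence. ∎

**Lemma 4.** *Let $r\le R$, $U(z)>0$, and $m=m^*$.*

*(a) $\psi\ge\gamma$, $Y\ge0$, and $\mathscr H(z,\nabla U)=-1$.*

*(b) If $x=0$, then $\psi=0$ or $y\ge\alpha\sin\psi$.*

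*(c) If $r=R$, then the expression (8) is negative.*

*Proof.* (a) If $m<1$, stationarity and (12) give $\psi-\gamma=U>0$. If $m=1$, then $\psi\ge0=\gamma$. If $m>1$, then $S=0$ gives $\psi\ge\gamma$. Since $m\ge\cos\gamma$, it follows that $Y\ge0$, and (7) applies.

(b) Let $\psi>0$. By (5), $y\sin\psi=m-\cos\psi$, so the claim is that $P(\psi)\le m$. Suppose $P(\psi)>m$. Then $\psi>\gamma$, by the proof of (a) if $m<1$, and because $P(\gamma)=m$ if $m\ge1$. Since $P(\gamma)\ge m$ and $P$ is a concave function of $\cos s$, $P>m$ on $(\gamma,\psi]$. Then (11) gives $S<0$, contradicting (13).

(c) Suppose $Y=0$. By the proof of (a), this requires $m=1$ and $\psi=0$. Then $N=X=R$ and $\Theta=0$, contrary to $U>0$. Hence $Y>0$. Also $\psi>0$, because $\psi=0$ would force $m=1$ and $Y=0$.

If $\cos\psi\le\alpha$, the second form of (8) is negative. Let $\cos\psi>\alpha$. Since $N_0\le\sin\gamma$,
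$$X=S+N_0+\alpha(\psi-\gamma)-\sin\psi\le S-(\psi-\gamma)(\cos\psi-\alpha).$$
If $X\le0$, the first form of (8) is negative. If $X>0$, then $0<S\le R$, so $m\le1$ and $Y=\cos\gamma-\cos\psi\le(\psi-\gamma)\sin\psi$. Therefore
$$Y(\psi-\gamma)\sin\psi\ge Y^2=(R+X)(R-X)\ge2X(\psi-\gamma)(\cos\psi-\alpha).$$
Division by $\psi-\gamma>0$ shows that (8) is again negative. ∎

### C. Sampled Strategies

The target is said to *turn away* if, at each sampling instant, it takes the current pair $(e,v)$ and follows $\dot v=-e$, $\dot e=v$ for one period.

**Lemma 5.** *Let $J$ be $C^1$ near a compact set $K\subset\Pi$. Suppose that on $K$, $J_x\le0$ and $\nabla J\cdot f(z,u,1)\le-c$ for all $|u|\le\alpha$. If the target turns away, then on every sampling interval which starts at a time $t_k$ with $z(t_k)\in K$,*
$$J(z(t))\le J(z(t_k))-(c-o(1))(t-t_k),$$
*where $o(1)\to0$ as $h\to0$, uniformly over states and observer motions.*

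*Proof.* Let $\tilde x=(O-T)\cdot e$, with the rotating vector $e$. Then $\tilde z=(\tilde x,y)$ starts at $z(t_k)$ and obeys $\dot{\tilde z}=f(\tilde z,u,1)$. Furthermore, $x\ge\tilde x$. Since $J_x\le0$,
$$\nabla J(z(t_k))\cdot(z(t)-z(t_k))\le\nabla J(z(t_k))\cdot(\tilde z(t)-z(t_k))\le-c(t-t_k)+O((t-t_k)^2).$$
The claim follows because $z(t)$ is Lipschitz and $\nabla J$ is uniformly continuous near $K$. ∎

For the observer, following $\nabla J$ would cause zigzagging across the axis $x=0$ and a loss of forward speed. To prevent this, let
$$J^\nu(x,y)=J\big(\sqrt{x^2+\nu^2},\,y\big),\qquad\nu>0.$$
The observer is said to *climb $J$* if, at each sampling instant, it selects $u=\alpha\nabla J^\nu/|\nabla J^\nu|$ and holds this velocity for one period. If the gradient vanishes, it selects $u=\alpha v$.

**Lemma 6.** *Let $J$ be $C^1$ near a compact set $K\subset\Pi$, with $\nabla J=\mu\,n(\psi)$, $\mu>0$, and $0\le\psi<\pi$ on $K$. Let the observer climb $J$. The following hold on every sampling interval which starts in $K$.*

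*(a) Suppose that $\mathscr H(z,\nabla J)\ge-c$ on $K$, and that $\psi=0$ or $y\ge\alpha\sin\psi$ on $K\cap\{x=0\}$. Given $\varepsilon>0$, if $\nu$ and then $h$ are small enough, $\frac d{dt}J^\nu\ge-c-\varepsilon$.*

*(b) Suppose that on $K$, $r>0$, $\lambda<\pi$, and $u=\alpha n(\psi)$ gives $\dot r<0$. Then there is a $c_1>0$ such that $\dot r\le-c_1$ for all small $\nu$ and $h$.*

*Proof.* (a) $J^\nu$ is a $C^1$ function of $(x^2,y)$, and hence of $(O-T,v)$. Its time derivative is therefore a continuous function of $(O-T,v,u,a)$. At a sampling instant, this derivative is at least $\mathscr H(z,\nabla J^\nu)$ for every admissible $a$. It thus suffices to show that
$$\liminf_{\nu\to0}\ \min_K\mathscr H(z,\nabla J^\nu)\ge-c.$$

Along any sequence with $\nu\to0$, a subsequence of the states converges to some $z\in K$, and the gradients converge to $(kJ_x,J_y)$. Here $k\in[0,1]$, and $k=1$ if $x>0$. If $x=0$, then
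$$\mathscr H(z,(kJ_x,J_y))=\mu\Big(\alpha\sqrt{k^2\sin^2\psi+\cos^2\psi}-\cos\psi-k|y|\sin\psi\Big).$$
Its derivative in $k\in(0,1]$ is at most $\mu\sin\psi\,(\alpha\sin\psi-|y|)\le0$. It is therefore at least its value at $k=1$, which is at least $-c$.

(b) Where $\cos\lambda\ge(1+\alpha)/2$, every heading gives $\dot r\le-(1-\alpha)/2$. On the rest of $K$, $x$ is bounded away from zero, so $\nabla J^\nu\to\nabla J$ uniformly. Compactness and the continuity of $\dot r=(u-v)\cdot(O-T)/r$ complete the proof. ∎

**Lemma 7.** *Let $\varepsilon>0$, and let $\nu$ and then $h$ be small enough. Starting from any $z$ with $r\le R$, an observer who climbs $U$ while $U\ge\varepsilon$ keeps unbroken contact for a time of at least $(U(z)-3\varepsilon)/(1+\varepsilon)$.*

*Proof.* Let $K=\{r\le R,\ U\ge\varepsilon\}$. By Lemma 3, $K$ is compact and $U$ is $C^1$ near it. By Lemmas 3(c) and 4(c), Lemma 6(b) applies to $K\cap\{r\ge R-\zeta\}$ for some $\zeta>0$. If $2h<\zeta$, contact is therefore kept on every interval which starts in $K$. The samples can thus leave $K$ only when $U<\varepsilon$.

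By Lemma 4(a),(b), Lemma 6(a) applies with $c=1$. Hence $U^\nu$ decreases at rate at most $1+\varepsilon$. For small $\nu$, $|U^\nu-U|\le\varepsilon$ near $K$, and the bound follows. ∎

## IV. Phase-I: Approach Phase

### A. Decision Curve

Let $z_W=(0,R)$ be the state of head-on contact, and let $\bar t_{\rm obs}\triangleq U(z_W)$. The two phases are linked by the fact that $G$ and $U$ rank the points of contact in the same order.

**Lemma 8.** *On the circle $r=R$, as $\lambda$ goes from $0$ to $\lambda_0$, $G$ decreases strictly from $G(z_W)$ to $-R$, and $U$ decreases strictly from $\bar t_{\rm obs}$ to $0$. Both are constant for $\lambda\ge\lambda_0$.*

*Proof.* For $G$ this is Lemma 1. For $\lambda<\lambda_0$, $\partial U/\partial\lambda=-Y/(m^*-\alpha)$, and $Y>0$ by the proof of Lemma 4(c). The rest is Lemma 3(c). ∎

Consequently, there is a continuous nondecreasing function $\Psi:\mathbb R\to[0,\bar t_{\rm obs}]$ such that
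$$U=\Psi(G)\quad\text{on }r=R,\tag{14}$$
with $\Psi=0$ on $(-\infty,-R]$ and $\Psi=\bar t_{\rm obs}$ on $[G(z_W),\infty)$.

**Definition 2.** The *Decision Curve* of a state is the level curve of $G$ through it.

For $\lambda<\lambda_0$, this curve has the equation $N=\alpha\psi+\text{const}$, with $m=\alpha$. It is an involute of the circle of radius $\alpha$ about $C$.

**Definition 3.** The states with $r>R$ are partitioned into
$$\mathscr B_1=\{G\le-R\},\qquad\mathscr B_2=\{-R<G<G(z_W)\},\qquad\mathscr B_3=\{G\ge G(z_W)\}.$$
For $z\in\mathscr B_2$, $z_I$ is the point where the Decision Curve of $z$ meets the circle $r=R$. It exists and is unique by Lemma 8.

**Lemma 9.** *$G(0,y)$ is strictly increasing for $0<y\le\alpha$ and strictly decreasing for $y\ge\alpha$.*

*Proof.* With $m=\alpha$ and $x=0$, $G_y=\cos\psi=(\alpha-Ny)/D^2$. Since $N=\sqrt{1+y^2-\alpha^2}$, this has the sign of $\alpha-y$. ∎

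### B. Optimal Strategies: Phase-I

*1) Case 1:* The target can avoid contact.

**Lemma 10.** *If $G(z)<-R$, the target has an open-loop maneuver which prevents all future contact.*

*Proof.* Take the minimizer $m\ge\alpha$ of (9), for which $\psi\ge\gamma$, and fix the vector $n(\psi)$ in space. Let the target turn toward $n$ at full rate until the angle $s$ between $v$ and $n$ has fallen from $\psi$ to $\gamma$, and then hold course. The derivative of $(O-T)\cdot n$ is at most $m-\cos s$. This bound is nonnegative during the turn and zero afterward. By (9), $(O-T)\cdot n\le G(z)<-R$ at all times. ∎

*2) Cases 2 and 3:* The observer can force contact, and can control where it occurs.

**Lemma 11.** *Let $z(0)\in\mathscr B_2\cup\mathscr B_3$, $g=\min\{G(z(0)),G(z_W)\}$, and $0<4\varepsilon<g+R$. If $\nu$ and then $h$ are small enough, an observer who climbs $G$ makes first contact with $G(z(t_2))\ge g-4\varepsilon$. Contact is unbroken from $t_2$ to the first sampling instant at or after $t_2$.*

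*Proof.* Let $K_1=\{R\le r\le r(0),\ G\ge g-4\varepsilon\}$. On $K_1$, $G>-r$. By Lemma 1, then, $\lambda<\lambda_0$, $m=\alpha$, and $Y>0$. The expression (8) equals $-NY<0$. By Lemma 6(b), $\dot r\le-c_1$ while the samples remain in $K_1$. They can therefore remain there for a time of at most $\hat t=(r(0)-R)/c_1+1$.

Let $K=K_1\cap\{G\le g-\varepsilon\}$. By (7), $\mathscr H(z,\nabla G)=0$ on $K$. A point of $K$ with $x=0$ has $y\ge R$ and $G(0,y)<G(0,R)$, so $y>\alpha$ by Lemma 9. Lemma 6(a) therefore gives $\frac d{dt}G^\nu\ge-\varepsilon/\hat t$ on intervals which start in $K$.

Choose $\nu$ so that also $|G^\nu-G|\le\varepsilon/4$ near $K_1$. Choose $h$ so that $G$ varies by at most $\varepsilon/2$ per period. A run of consecutive samples in $K$ then begins with $G\ge g-3\varepsilon/2$, and $G$ loses at most $3\varepsilon/2$ during the run. Hence $G\ge g-3\varepsilon$ throughout, and the samples can leave $K_1$ only through $r<R$. The last claim follows from $\dot r<0$. ∎

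The next lemma describes the nominal approach, without sampling or smoothing.

**Lemma 12.** *Let $z\in\mathscr B_2$, let the target hold the planar turn $\omega=1$, and let the observer use the feedback $u=\alpha n(\psi(\cdot,\alpha))$. Then the observer moves in a straight line, and contact occurs at $z_I$ after the time*
$$t_{\rm apr}=\frac{N(z,\alpha)-N(z_I,\alpha)}{\alpha}.$$

*Proof.* By (2), (5), and (6), $\dot G=0$ and $\dot\psi=\tau\cdot f/N=-1$. The frame rotates at unit rate, so $n$ is fixed in space. The state stays in $\Pi$, since on the axis Lemma 9 gives $y>\alpha$ and thus $\dot x=y-\alpha\sin\psi>0$. As in Lemma 11, $r$ decreases to $R$ in finite time, necessarily at $z_I$. Since $\alpha\psi-N$ is constant, $\dot N=-\alpha$. ∎

## V. Complete Solution

**Theorem 1.** *Let $d\ge2$, $0<\alpha<1$, and $R>0$, in units of the turn radius. The game (1) has a Value, in the sense of Definition 1, at every initial state. If $r\le R$, then $V(z)=U(z)$. If $r>R$, then*
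$$V(z)=\Psi(G(z))=\begin{cases}0,&z\in\mathscr B_1,\\U(z_I)\in(0,\bar t_{\rm obs}),&z\in\mathscr B_2,\\\bar t_{\rm obs},&z\in\mathscr B_3,\end{cases}\tag{15}$$
*where $U$ is given by (10) and (13). The following strategies secure the Value to within any $\varepsilon>0$, when $\nu$ and then $h$ are small enough.*

- *The target turns away until a sample has $G<-R$, and then performs the maneuver of Lemma 10.*
- *If $V>0$, the observer climbs $G$ until a sample has $r\le R$, and then climbs $U$ as in Lemma 7.*

*Off the axis $x=0$, the observer's headings, measured from $e$, tend as $\nu\to0$ to*
$$\psi_{O,1}^*=\frac\pi2+\beta+\cos^{-1}\frac\alpha D,\qquad\psi_{O,2}^*=\frac\pi2+\beta+\cos^{-1}\frac{m^*}D.\tag{16}$$

*Proof.* First, consider the observer. If $r\le R$, the guarantee is Lemma 7. In $\mathscr B_1$ there is nothing to prove.

In $\mathscr B_2\cup\mathscr B_3$, Lemma 11 and (14) give $U(z(t_2))\ge\Psi(g-4\varepsilon)$. Contact persists until the observer switches to $U$. For small $h$, $U$ changes by at most $\varepsilon$ in that time. Lemma 7 then gives
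$$t_{\rm obs}\ge\frac{\Psi(g-4\varepsilon)-4\varepsilon}{1+\varepsilon}.$$
As $\varepsilon\to0$, the right side tends to $\Psi(g)=\Psi(G(z))$. The headings (16) are the directions of $\nabla G$ and $\nabla U$.

Next, consider the target. Fix $\delta$ and let $\hat t=|U_\delta(z)|+2$. Until time $\hat t$, the state lies in the compact set $\{r\le r(0)+2\hat t\}$. By (7) and Lemma 3(a), Lemma 5 applies on this set with $(J,c)=(U_\delta,1)$. By (7) and Lemma 1, it also applies with $(J,c)=(G,0)$ on the part where $r\ge R$.

By Lemma 2(a), $U_\delta<0$ implies $G<-R$. For small $h$, the maneuver of Lemma 10 therefore begins before time $\hat t$, and every contact precedes it. At any instant $t$ of contact,
$$0\le U_\delta(z(t))\le U_\delta(z(t_2))-(t-t_2)+o(1).$$
Here the partial period containing $t_2$ contributes $O(h)$. Hence
$$t_{\rm span}\le U_\delta(z(t_2))+o(1).$$

If $r(0)\le R$, then $z(t_2)=z$. Otherwise $z(t_2)$ lies on the circle $r=R$ and $G(z(t_2))\le G(z)+o(1)$. By (14), $U(z(t_2))\le\Psi(G(z))+o(1)$. Since $U_\delta\to U$ uniformly on $\{r\le R\}$, choosing $\delta$ and then $h$ small gives $t_{\rm span}\le V(z)+\varepsilon$. ∎

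In physical units, the Value is $V_\rho(z;R)=\rho V(z/\rho;R/\rho)$.

**Corollary 1.** *In physical units the following hold.*

*(a) $\mathscr B_3$ is nonempty if and only if $R<\alpha\rho$.*

*(b) $V_\rho>0$ only if $r<R+\rho\big(\sqrt{1-\alpha^2}+\alpha\lambda_0\big)$.*

*(c) If $R\ge2\alpha\rho\tan^{-1}(R/\rho)$, which always holds for $\alpha\le1/2$, then*
$$\bar t_{\rm obs}=\frac{2\rho\tan^{-1}(R/\rho)}{1-\alpha}.$$
*If $\alpha>1/2$ and $R\le\rho\sqrt{\alpha^2-1/4}$, then*
$$\bar t_{\rm obs}=\frac R{1-\alpha}+\int_0^R\frac{ds}{1-\sqrt{\alpha^2-s^2/\rho^2}}.$$

*Proof.* Take $\rho=1$.

(a) If $R<\alpha$, then $(0,\alpha)\in\mathscr B_3$ by Lemma 9. If $R\ge\alpha$ and $r>R$, then $G(z)\le G(0,r)<G(z_W)$ by Lemmas 1 and 9.

(b) If $V>0$ and $r>R$, then
$$-R<G(0,r)=\alpha(\psi-\gamma_0)-N+\sqrt{1-\alpha^2},$$
where $\psi<\pi$ and $N>r$.

(c) At $z_W$ with $m=1$, $\psi=2\tan^{-1}R$, $N=R$, and $S=R-\alpha\psi$. Under the first hypothesis (13) holds, and $\Theta=\psi$. Under the second, $z_W=z_m$ for some $m>1$. For that $m$, $S=0$, so $U(z_W)=A(R)$. ∎

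It remains to compare (15) with the fixed-course solution. For $r>R$, let
$$g_0=z\cdot n(\gamma_0)=\alpha y-\sqrt{1-\alpha^2}\,x,$$
which is the signed distance of the observer from the decision line of [7]. In the present notation, the observation time of [7, Lemma 11 and Theorem 1] is
$$V_\infty=\begin{cases}0,&\lambda\ge\lambda_0\text{ or }g_0\le-R,\\[2pt]\dfrac{2R(\alpha+\cos\lambda_I)}{1-\alpha^2},&\lambda<\lambda_0\text{ and }-R<g_0<\alpha R,\\[6pt]\dfrac{2R}{1-\alpha},&g_0\ge\alpha R,\end{cases}\tag{17}$$
where $\lambda_I=\cos^{-1}(g_0/R)-\gamma_0$.

**Theorem 2.** *Fix $\alpha$, $R$, and a state with $r>R$. Then $V_\rho\to V_\infty$ as $\rho\to\infty$. In the first case of (17), $V_\rho=0$ for every $\rho$. In the second,*
$$V_\rho=V_\infty-\frac{R\sin\lambda_I}{(1-\alpha^2)\rho}\left(V_\infty+\frac{r^2-R^2}{\sqrt{(1-\alpha^2)(R^2-g_0^2)}}\right)+O(\rho^{-2}).\tag{18}$$
*If $g_0>\alpha R$, then*
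$$V_\rho=V_\infty-\frac{c_\alpha R^3}{\rho^2}+O(\rho^{-4}),\qquad c_\alpha=\begin{cases}\dfrac2{3(1-\alpha)},&\alpha\le1/2,\\[6pt]\dfrac1{6\alpha(1-\alpha)^2},&\alpha>1/2.\end{cases}\tag{19}$$

*Proof.* Let $\kappa=1/\rho$ and $G_\rho(z)=\rho G(z/\rho)$. By (6), the Hessian of $F$ in $z$ is $-\tau\tau^\intercal/N$. Hence $F$ is concave in $z$ and $G_\rho\le g_0$. Together with Lemma 1, this settles the first case.

For $m=\cos\gamma<1$, the function $E(\kappa z,m)/\kappa$ extends smoothly to $\kappa=0$, and
$$\frac{E(\kappa z,m)}\kappa=z\cdot n(\gamma)-\kappa\frac{(z\cdot\tau(\gamma))^2}{2\sin\gamma}+O(\kappa^2).\tag{20}$$

Consider the second case. At $\kappa=0$, the squared components of $z$ and $z_I$ along $\tau(\gamma_0)$ are $r^2-g_0^2$ and $R^2-g_0^2>0$. The implicit function theorem, applied to $G_\rho(z_I)=G_\rho(z)$, shows that the bearing at contact is
$$\lambda_I+\frac{\kappa(r^2-R^2)}{2\sqrt{(1-\alpha^2)(R^2-g_0^2)}}+O(\kappa^2).\tag{21}$$

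At a contact bearing $\ell\in(0,\lambda_0)$ and $\kappa=0$, the quotient in (10), in physical units, is
$$\frac{R(1+\cos(\ell+\gamma))}{\cos\gamma-\alpha}.$$
It is stationary at $\tan\frac\gamma2=\frac{1-\alpha}{1+\alpha}\tan\frac\ell2$, with value $U_0=2R(\alpha+\cos\ell)/(1-\alpha^2)$. At that point
$$R\sin(\ell+\gamma)=U_0\sin\gamma,\qquad\frac{\sin\gamma}{\cos\gamma-\alpha}=\frac{\sin\ell}{\alpha+\cos\ell}.$$
The stationary point is nondegenerate, since $\Theta_{mm}=R\sin\ell/\sin^3\gamma>0$. It therefore persists for small $\kappa$, and it is the minimizer by Lemma 2(b). By (20), the minimum is
$$U_0-\frac{\kappa\,U_0R\sin\ell}{1-\alpha^2}+O(\kappa^2).$$
Substitution of (21) for $\ell$ gives (18).

If $g_0>\alpha R$, then (20) gives $G_\rho(z)>G_\rho(z_W)$ for large $\rho$. Thus $V_\rho=\bar t_{\rm obs}$, and expansion of Corollary 1(c) gives (19).

Lastly, let $g_0=\alpha R$, and let $z'$ be any state of the second case. For large $\rho$, $G_\rho(z')<G_\rho(z)$, so $V_\rho(z')\le V_\rho(z)\le\bar t_{\rm obs}$. Since $V_\infty(z')$ can be taken arbitrarily close to $2R/(1-\alpha)$, convergence follows. ∎

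## VI. Scenarios

The table lists one scenario for each region, with $R=2$ and rounded values. Scenarios A and B use the initial conditions of the limited and maximum observation examples of [7], respectively.

| Scenario | $(x,y)$ | $\alpha$ | $\rho$ | $G_\rho(z)$ | Region | $V_\infty$ | $V_\rho$ |
|---|---|---|---|---|---|---|---|
| A | $(5,2)$ | 0.8 | 20 | $-2.27$ | $\mathscr B_1$ | 7.43 | 0 |
| B | $(3,6)$ | 0.7 | 10 | $-0.47$ | $\mathscr B_2$ | 13.33 | 8.38 |
| C | $(1,6)$ | 0.7 | 10 | $1.52$ | $\mathscr B_3$ | 13.33 | 13.13 |

### A. Scenario A: No Observation

Since $G_\rho(z)<-R$, Lemma 10 applies. The target avoids contact altogether, even though its turn radius is ten times the observation range.

### B. Scenario B: Limited Observation

Here $G_\rho(z_W)=1.24$, so the observer cannot force head-on contact. The Decision Curve meets the circle $r=R$ at a bearing of $50.9^\circ$, and Lemma 12 gives $t_{\rm apr}=4.59$. At that point $\rho S(1)=1.42\in[0,R]$. Thus $m^*=1$ by (13), and $V_\rho=8.38$.

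### C. Scenario C: Maximum Observation

Now $G_\rho(z)>G_\rho(z_W)$, and the Value is given by the second formula of Corollary 1(c). The maneuver costs the observer 1.5% of the fixed-course observation time, compared with 37% in Scenario B.

## VII. Conclusion

The two-phase surveillance problem has been solved as a differential game between an agile observer and a faster, constant-speed, turn-limited target, in every dimension $d\ge2$. The Value is constant along involutes during the approach, and each agent can secure it to within any tolerance by sampled feedback. Counting renewed contacts does not increase it. The fixed-course observation time is its limit for large turn radius. Teams of observers and turn-limited observers remain for future work.
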